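# The High Probability Work of Luby's Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Luby's random-priority algorithm for maximal independent set and the palette-sampling algorithm for $(\Delta+1)$-coloring both scan $O(m)$ edges in expectation and $O(m\log n)$ edges with high probability. Hutton and Melrod recently gave a framework that boosts both to linear work with high probability. We ask how much work the two algorithms do if they are left unchanged, measuring work by the number of edges scanned.

First, we show that the worst-case probability that Luby's algorithm scans $Tm$ edges is $T^{-(2+o(1))T}$. At failure probability $n^{-c}$, its worst-case work is therefore $(c/2+o(1))\,m\ln n/\ln\ln n$. Along the way we prove that the fraction of edges surviving a round is dominated, in the increasing convex order, by a uniform variable on $[0,1]$. This strengthens the classical fact that half of the edges disappear in expectation.

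Second, we show that palette sampling needs no boosting. For $T$ above an absolute constant, it scans $Tm$ edges with probability at most $\exp(-\Omega(T\sqrt m))$ on every graph, and cliques show that this is tight.

## 1 Introduction

Many parallel graph algorithms repeat a simple random step that deletes a constant fraction of the remaining edges in expectation. If each round scans the edges that remain, the expected total work is a geometric series, and hence linear. The usual guarantee with high probability (*whp*) is weaker. It multiplies the $O(\log n)$ rounds by the cost of the first round and gives $O(m\log n)$.

Hutton and Melrod [7] take this gap as their starting point. They remove a few vertices of high degree, cut the rest of the graph into sparse pieces, and run a classical algorithm on one piece at a time. This gives linear work whp for maximal independent set (MIS) and for $(\Delta+1)$-coloring. It does not tell us whether the gap belongs to the classical algorithms or only to their analysis. That is the question answered here.

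**Maximal independent set.** We study the random-priority version of Luby's algorithm [14]; see also Alon, Babai and Itai [1]. Métivier et al. [16] gave a short proof that one round removes at least half of the edges in expectation. General results on probabilistic recurrences [11] then bound the probability of work $Tm$ by $e^{-\Omega(T)}$. We know of no better tail bound for general graphs. For the matching version of the algorithm, Khoury et al. [12] prove that one round makes constant progress whp on almost regular graphs.

Other algorithms for MIS have stronger work guarantees. Blelloch, Fineman and Shun [2] obtain linear work by processing prefixes of a single random order. Deterministic algorithms with linear work and polylogarithmic depth were recently found by Hutton and Melrod [8] and by Ghaffari and Jiang [5]. These results settle the work complexity of the problem, but they do not describe the work of Luby's algorithm.

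**Vertex coloring.** In palette sampling, each uncolored vertex tries a random available color and keeps it if no neighbor tried the same one (see Johansson [10]). In [7] it is used as a subroutine with $O(m\log n)$ work whp. The linear-work coloring algorithms of [5, 7, 8] all rely on additional partitioning or rounding steps.

**Our contributions.** Let $W$ be the sum, over all rounds, of the number of edges present at the start of the round.

For Luby's algorithm we determine the worst-case tail of $W/m$, including the leading constant in the exponent (Theorem 3.1). For each fixed $c>0$, the best bound that holds with probability $1-n^{-c}$ on all $n$-vertex graphs is
$$W\le\Big(\frac c2+o(1)\Big)\frac{m\ln n}{\ln\ln n}.$$
Thus the algorithm does need boosting, although the usual bound is not tight. We also show that $W=O(m)$ whp when $\Delta=O(\sqrt{m/\log n})$, and that this degree threshold is optimal (Theorem 3.3).

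Both results use a statement about a single round (Theorem 3.2). It implies that the surviving fraction $R$ of the edges satisfies $\mathbf E[R^k]\le 1/(k+1)$ for every real $k\ge1$. The classical lemma is the case $k=1$.

For palette sampling with $\Delta+1$ colors, the gap lies entirely in the analysis. The unmodified algorithm has $W=O(m+n)$ with probability $1-\exp(-\Omega(\sqrt{m+n}))$ (Theorem 4.1).

## 2 Preliminaries

### 2.1 Model and notation

The input is a simple graph $G=(V,E)$ with $n$ vertices, $m\ge1$ edges and maximum degree $\Delta$. We write $d(v)$, $N(v)$ and $N[v]$ for the degree, neighborhood and closed neighborhood of $v$, and $e(U)$ for the number of edges inside $U$. An edge *touches* a vertex set if it has an endpoint in it.

Let $m_t$ be the number of edges remaining after $t$ rounds, so that $m_0=m$, and let
$$W:=\sum_{t\ge0}m_t .$$
As in [7], a round is charged for scanning the remaining graph. In both algorithms an isolated vertex leaves within one round, so the total charge is $\Theta(n+W)$. All our upper and lower bounds concern $W$.

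A *degree orientation* directs each edge toward its endpoint of larger degree, with ties broken arbitrarily. A vertex with $k$ out-neighbors has $k$ neighbors of degree at least $k$. Hence every out-degree is at most $\sqrt{2m}$.

### 2.2 Concentration bounds

We repeatedly use that the expected limit of a nonnegative supermartingale is at most its initial value. We also need the exponential form of the bounded differences inequality.

**Theorem 2.1 (McDiarmid [15]).** *Let $\phi$ be a function of independent random variables, such that changing the $i$th variable changes $\phi$ by at most $c_i$. Then $\mathbf E\,e^{\lambda(\phi-\mathbf E\phi)}\le\exp(\lambda^2\sum_i c_i^2/8)$ for all real $\lambda$.*

The following standard lemma passes from one round to the whole execution.

**Lemma 2.1.** *Let $\theta,\gamma>0$. Suppose that for every $t$, conditioned on any outcome of the first $t$ rounds, $\mathbf E\,e^{-\theta(m_t-m_{t+1})}\le e^{-\gamma\theta m_t}$. Then*
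$$\Pr[W\ge Tm]\le e^{-(\gamma T-1)\theta m}.$$

*Proof.* The hypothesis says that $\exp(\theta m_t+\gamma\theta\sum_{j<t}m_j)$ is a supermartingale. Hence $\mathbf E\,e^{\gamma\theta W}\le e^{\theta m}$, and Markov's inequality applies. ∎

### 2.3 Graph algorithms

**Luby's algorithm.** Each round orders the remaining vertices uniformly at random, independently of earlier rounds. Every vertex that precedes all its neighbors joins the independent set. These vertices and their neighbors are removed.

**Exposing one round.** We generate the order by drawing vertices of the current graph uniformly with replacement and listing them by first appearance. At any point, a vertex $v$ is *free* if no member of $N[v]$ has been drawn. A vertex joins the independent set exactly when it is drawn while free, and its closed neighborhood then becomes *dead*.

Let $U$ and $K$ be the free and dead sets. They are disjoint, and initially $U=V$ and $K=\emptyset$. Drawing $w$ deletes $N[w]$ from $U$ and, if $w$ was free, adds $N[w]$ to $K$. Almost surely $U$ eventually becomes empty. From then on $K$ equals the set $K_\infty$ removed in the round.

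**Palette sampling.** The palette $P_v$ of an uncolored vertex $v$ consists of the colors in $[\Delta+1]$ that no colored neighbor has. In each round, the uncolored vertices independently pick uniform colors from their palettes. Two neighbors *conflict* if they pick the same color. Each vertex without a conflict keeps its color and is removed.

## 3 Luby's Algorithm

### 3.1 Overview

#### 3.1.1 The classical analysis

The bound $\mathbf E[m_1]\le m/2$ allows a round to make no progress with constant probability. This really happens in the other version of Luby's algorithm, which marks each vertex $v$ with probability $1/(2d(v))$. On a clique, that version marks nobody with constant probability, so its whp work is $\Theta(m\log n)$. A better bound must therefore use more about random priorities than their expected progress.

#### 3.1.2 Our approach

**Step 1.** An edge can leave the free set in two ways: an endpoint dies, or an endpoint is blocked by a neighbor that is not free. We show that the blocking is offset, on average, by the draws of free vertices. It follows that a round removes at most an $\varepsilon$ fraction of the edges with probability $O(\varepsilon)$. This already gives a tail of $T^{-(1-o(1))T}$.

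The double counting in this step is a dynamic form of the one in [16]. Gradual exposure of the order is standard for greedy MIS [2, 4], where martingale arguments have also been used to bound query complexity [3].

**Step 2.** The $O(\varepsilon)$ bound cannot be improved for a single round. Take a clique on $k$ vertices, a subset $S$ of it of size $\varepsilon k$, and $k$ further vertices adjacent exactly to $S$. With probability at least $\varepsilon/4$, one of the further vertices comes first and a vertex of $S$ comes second. Only an $O(\varepsilon)$ fraction of the edges is then removed.

However, this outcome isolates half of the vertices, so it cannot be repeated often. We therefore measure progress by a potential that is logarithmic in each degree, and show that relative progress at most $\eta$ has probability only $O(\eta^2)$. This gives the constant 2 in the exponent.

#### 3.1.3 Results and organization

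Let $p_n(T)$ be the maximum of $\Pr[W\ge Tm]$ for Luby's algorithm, over all $n$-vertex graphs with at least one edge.

**Theorem 3.1.** *For all sufficiently large $T$ and all $n\ge T^2$,*
$$p_n(T)=\exp\big(-2T\ln T\pm O(T\ln\ln T)\big).$$
*The implied constant is absolute, and the upper bound holds for every $n$. Consequently, for fixed $c>0$,*
$$\inf\{T:\ p_n(T)\le n^{-c}\}=\Big(\frac c2+o(1)\Big)\frac{\ln n}{\ln\ln n}.$$

Section 3.2 carries out Step 1, and Section 3.3 carries out Step 2. Section 3.4 constructs the lower bound and proves Theorem 3.1. Section 3.5 treats the dependence on $\Delta$.

### 3.2 The edges surviving one round

**Theorem 3.2.** *Let $R=m_1/m$. For every graph and every continuous, nondecreasing, convex function $\varphi$ on $[0,1]$,*
$$\mathbf E\,\varphi(R)\le\int_0^1\varphi(u)\,du .$$

*Proof.* During the exposure of the round, let

- $X$ be the number of edges touching $K$;
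- $f$ be the number of edges between $K$ and $U$;
- $L$ be the number of edges that neither touch $K$ nor lie inside $U$.

Fix $x\ge0$. We claim that
$$F:=(x-X+L+f)\,\mathbf 1[X\le x]$$
is a nonnegative supermartingale. Once $X>x$, it stays zero, so consider a state with $X\le x$. For $v\in U$, let $d_U(v)=|N(v)\cap U|$ and $\bar d(v)=d(v)-d_U(v)$. Let $w$ be the next draw.

Suppose $w\notin U$. Then $X$ is unchanged, $f$ does not increase, and $L$ increases by at most $\sum_{v\in N(w)\cap U}d_U(v)$. Summed over all $w\notin U$, the change in $F$ is at most
$$\sum_{v\in U}d_U(v)\,\bar d(v).\tag{3.1}$$

Suppose $w\in U$. Every vertex that leaves $U$ dies, so no edge enters $L$. An edge that enters $f$ did not previously touch $K$, so it also enters $X$. Now consider the edges from $N(w)\cap U$ to $V\setminus U$. Their number is $\delta(w):=\sum_{v\in N(w)\cap U}\bar d(v)$. Each is counted by $L$ or $f$ before the draw, and by neither afterwards.

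Thus $F$ drops by at least $\delta(w)$ if $X$ stays at most $x$. If $X$ exceeds $x$, then $F$ drops by its whole value, which is at least $L+f\ge\delta(w)$. Since $\sum_{w\in U}\delta(w)$ equals (3.1), the claim follows.

Initially $F=x$. At the end $f=0$, $L=Rm$ and $X=(1-R)m$. Taking $x=(1-r)m$ gives
$$\mathbf E\big[(2R-r)\,\mathbf 1[R\ge r]\big]\le1-r\qquad(0\le r\le1).\tag{3.2}$$
Fix $s\in(0,1]$, multiply (3.2) by $s^2/r^3$, and integrate over $r\in[s,1]$. For $R\ge s$ we have $s^2\int_s^R(2R-r)r^{-3}\,dr=R-s$. Therefore
$$\mathbf E\,(R-s)_+\le s^2\int_s^1\frac{1-r}{r^3}\,dr=\frac{(1-s)^2}2=\int_0^1(u-s)_+\,du .$$
Up to an additive constant, $\varphi$ is a uniform limit of nonnegative combinations of the functions $(u-s)_+$. The theorem follows. ∎

In particular, (3.2) shows that a round removes at most $\varepsilon m$ edges with probability at most $\varepsilon/(1-\varepsilon)$.

**Corollary 3.1.** *For every graph and every $T\ge1$,*
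$$\Pr[W\ge(T+1)m]\le(e/T)^T.$$
*Moreover, if $m\ge2$ and $t\ge2\ln m$, then some edge survives $t$ rounds with probability at most $m^{-1}(e\ln m/t)^t$.*

*Proof.* Let $\psi(\lambda)=\exp\int_0^\lambda\frac{e^s-1}s\,ds$. Since $(\lambda\psi(\lambda))'=e^\lambda\psi(\lambda)$, we have
$$\psi(\lambda)=\int_0^1e^{\lambda u}\psi(\lambda u)\,du .$$
For $\lambda\ge0$ the integrand has nonnegative Taylor coefficients, so it is nondecreasing and convex in $u$. By Theorem 3.2,
$$\exp\Big(\frac\lambda m\sum_{j=1}^tm_j\Big)\,\psi\Big(\frac{\lambda m_t}m\Big)$$
is a supermartingale. Hence $\mathbf E\,e^{\lambda(W/m-1)}\le\psi(\lambda)\le\exp(e^\lambda)$. Markov's inequality with $\lambda=\ln T$ gives the first bound.

Theorem 3.2 also gives $\Pr[m_t\ge1]\le\mathbf E[m_t^k]\le m^k(k+1)^{-t}$ for every real $k\ge1$. Take $k+1=t/\ln m$. ∎

The function $\psi$ is the moment generating function of the Dickman distribution, familiar from the analysis of Quickselect [9] and of perpetuities [6].

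### 3.3 The sharp exponent

#### 3.3.1 Parameters and notation

Fix $D>0$ and a graph with at least one edge. Define
$$\omega(v):=\frac{d(v)}{d(v)+D},\qquad \nu:=\sum_v\omega(v),\qquad Z(K):=\sum_u\frac{\#\{\text{edges at }u\text{ that touch }K\}}{d(u)+D}.$$
Thus $\nu$ is a count of the vertices that discounts degrees below $D$, and $Z(K_\infty)/\nu$ measures the progress of the round. The function $Z$ is monotone, and
$$Z(K)\ge\sum_{v\in K}\omega(v),\qquad Z(K)\ge\sum_u\frac{|N(u)\cap K|}{d(u)+D}.\tag{3.3}$$

Fix $z\ge D$. The round *stalls* if $Z(K_\infty)\le z$. A vertex $u$ is *light* if $Z(N[u])\le z$, and *heavy* otherwise. In a round that stalls, no heavy vertex joins the independent set.

An *arc* is an ordered pair $(u,v)$ of adjacent vertices with $\omega(v)\ge\omega(u)/2$. Its weight is $1/(d(u)+D)$. Let $d^+(u)$ be the number of arcs leaving $u$, and let $p(u)=d^+(u)/(d(u)+D)$ be their total weight. Note that $p(u)\le\omega(u)\le1$.

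An edge $uv$ contributes $\frac1{d(u)+D}+\frac1{d(v)+D}$ to $\nu$, and it yields an arc leaving its endpoint of smaller degree. Hence
$$\sum_up(u)\ge\nu/2.\tag{3.4}$$
If $u$ is light, then (3.3) gives $z\ge d^+(u)\,\omega(u)/2$. Either $d^+(u)<D\le z$ or $\omega(u)\ge1/2$, so
$$d^+(u)\le4z\qquad\text{for every light }u.\tag{3.5}$$

During the exposure, an arc $(u,v)$ is *active* if $u$ is light and free and $v$ is not dead. Let $a(u)$ be the current weight of the active arcs leaving $u$.

#### 3.3.2 The probability of stalling

We first show that a large active weight makes stalling unlikely.

**Lemma 3.1.** *From any state of the exposure with total active weight $a_0>0$, the conditional probability of stalling is at most $160z^2/a_0^2$. In particular, it is at most $13z/a_0$.*

*Proof.* We may assume that $Z(K)\le z$ and $a_0\ge2z$. Continue the exposure until $Z(K)>z$ or $U=\emptyset$. In each state, define the *loss* and *gain* of drawing $w$ by
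$$\ell(w):=\sum_{u\in N(w)}a(u),\qquad g(w):=\sum_{v:\ (w,v)\text{ active}}\omega(v).$$
Let $\ell_1,\ell_2,\dots$ be the losses of the draws made, including the last one, and let $\Lambda$ be their sum.

An arc $(u,v)$ stops being active only when $v$ dies or a neighbor of $u$ is drawn. (Drawing $u$ itself kills $v$.) By (3.3), the arcs with dead heads have total weight at most $Z(K)$. Hence stalling implies $\Lambda\ge a_0-z\ge a_0/2$.

*First moment.* If $g(w)>0$, then $w$ is light and free. So $g(w)\le z$, and drawing $w$ increases $\sum_{v\in K}\omega(v)$ by at least $g(w)$. Before the last draw, that sum is at most $z$. The gains therefore total at most $2z$. In every state,
$$\sum_w\ell(w)=\sum_ua(u)d(u)=\sum_{(u,v)\text{ active}}\omega(u)\le2\sum_wg(w).$$
Since the draws are uniform, $\mathbf E\Lambda\le4z$. The same bound holds for the expected future loss from any intermediate state.

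*Second moment.* If $d(u')\le d(u)$, then $a(u')\le d(u)/(d(u')+D)$. Using symmetry, then (3.3), and then that $a(u)>0$ only for light $u$, we get
$$\begin{aligned}
\sum_w\ell(w)^2&=\sum_{u,u'}a(u)a(u')\,|N(u)\cap N(u')|\\
&\le2\sum_ua(u)d(u)\sum_{u'}\frac{|N(u')\cap N(u)|}{d(u')+D}\\
&\le2\sum_ua(u)d(u)\,Z(N[u])\ \le\ 2z\sum_w\ell(w).
\end{aligned}$$
Consequently,
$$\mathbf E\Lambda^2=\mathbf E\sum_i\ell_i^2+2\,\mathbf E\sum_i\ell_i\sum_{j>i}\ell_j\le2z\cdot4z+2\cdot4z\cdot4z=40z^2 .$$
Markov's inequality gives the first bound. The second follows because a probability is at most its square root. ∎

If the light vertices carry little weight, this bound is weak. In that case there are many heavy vertices, and stalling requires a light vertex to be drawn before all of them. The two effects balance.

**Lemma 3.2.** *If $\eta\ge\sqrt{D/\nu}$, then $\Pr[Z(K_\infty)\le\eta\nu]\le2^{14}\eta^2$.*

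*Proof.* We may assume $\eta\le1$. Put $z=\eta\nu$, so that $z\ge\eta^2\nu\ge D$. The initial active weight is $P:=\sum_{u\text{ light}}p(u)$. If $P\ge\nu/4$, then Lemma 3.1 gives the bound $2560\eta^2$. So assume $P<\nu/4$. By (3.4), the number $h$ of heavy vertices is then at least $\nu/4$. With $n$ the number of vertices, we will use the identity
$$\sum_{i\ge2}(i-1)(1-h/n)^{i-2}=n^2/h^2.\tag{3.6}$$

Let $\sigma$ be the first time at which the drawn vertex, say $r$, is adjacent to an earlier draw, say $q$. All vertices drawn before time $\sigma$ join the independent set. So before time $\sigma$ every vertex is free or dead, and if the round stalls then all draws before time $\sigma$ are light.

Call a vertex $u$ *weak* if $p(u)<1/4$. We bound the probability of stalling in two cases.

*Case 1: $q$ or $r$ is weak.* A vertex with $d(v)<D$ has $d(v)\le2D\omega(v)$, so these vertices have total degree at most $2D\nu$. A weak vertex $u$ with $d(u)\ge D$ has $d^+(u)<d(u)/2$. Every neighbor of degree at least $D$ receives an arc from $u$, so more than half of the neighbors of $u$ have degree below $D$. Such vertices $u$ therefore have total degree at most $4D\nu$.

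It follows that at most $12D\nu$ ordered adjacent pairs contain a weak vertex. For a fixed pair $(q,r)$, sum over the time $i=\sigma$ and over the earlier time at which $q$ is drawn. By (3.6), the pair occurs with no heavy draw before time $\sigma$ with probability at most $1/h^2$. This case contributes at most $12D\nu/h^2\le192\eta^2$.

*Case 2: neither $q$ nor $r$ is weak.* At most $4P$ vertices are light and not weak, so we may assume $P>0$. Fix $i$. The probability that the first $i-1$ draws include such a vertex and include no heavy vertex is at most
$$(i-1)\,\frac{4P}n\,(1-h/n)^{i-2}.\tag{3.7}$$
Condition on any such history for which $\sigma\ge i$ and the dead set $K$ satisfies $Z(K)\le z$. For this case to occur with $\sigma=i$, the next draw must be a vertex $r\in K$ that is not weak.

Let $\rho(r)$ be the sum of $p(u)$ over the light neighbors $u$ of $r$. After $r$ is drawn, an arc leaving a light vertex $u$ is still active unless it touches $K$ or $u\in N(r)$. The active weight is thus at least $P-z-\rho(r)$. Hence the conditional probability of stalling is at most
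$$26\,(z+\rho(r))/P .$$
Indeed, this is trivial if $z+\rho(r)\ge P/2$, and it follows from Lemma 3.1 otherwise.

By (3.3), at most $4z$ vertices of $K$ are not weak. By (3.3) and (3.5),
$$\sum_{r\in K}\rho(r)=\sum_{u\text{ light}}d^+(u)\,\frac{|N(u)\cap K|}{d(u)+D}\le4z^2 .$$
So, given the history, the probability of drawing such an $r$ and then stalling is at most $208z^2/(Pn)$. Multiply by (3.7) and sum over $i$ using (3.6). The factor $P$ cancels, leaving $832z^2/h^2\le13312\eta^2$.

The two cases add up to less than $2^{14}\eta^2$. ∎

#### 3.3.3 Many rounds

**Lemma 3.3.** *There is an absolute constant $C$ such that, for every graph and every integer $t\ge2$,*
$$\Pr[m_t\ge m/t^2]\le\big(C\ln^2t\,/\,t\big)^{2t}.$$

*Proof.* Use $D=\sqrt m/(3t^3)$ in every round. Let $\nu_j$ be the value of $\nu$ after $j$ rounds. Let $\Psi_j$ be the value after $j$ rounds of the potential
$$\Psi:=\sum_v\ln\big(1+d(v)/D\big),$$
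where removed vertices have degree zero. Since $\frac x{1+x}\le\ln(1+x)\le x$, we have
$$\nu_j\le\Psi_j\le2m/D=18t^6D.\tag{3.8}$$

Suppose $m_j\ge m/t^2$, so that $D\le\sqrt{m_j}$. Take a degree orientation of the current graph. A vertex of out-degree $k$ has $\omega\ge k/(k+D)\ge k/(\sqrt{2m_j}+D)$. Summing over the vertices gives
$$\nu_j\ge\sqrt{m_j}/3\ge t^2D.\tag{3.9}$$
Next, for $B\ge2$ and $x\ge0$,
$$\ln(1+x)\le2\ln(2B)\,\frac x{1+x}+\frac xB .$$
This follows from $\ln(1+x)\le x$ when $x\le1$, and from $\ln(1+x)\le\ln(2B)+\ln(x/B)$ when $x\ge1$. Take $B=18t^4$ and sum over the vertices. Using $2m/D=18t^6D$ and (3.9), we obtain
$$\Psi_j\le\big(2\ln(36t^4)+1\big)\,\nu_j.\tag{3.10}$$

Let $Z_j$ be the value of $Z(K_\infty)$ in round $j$. Set $\eta_j=Z_j/\nu_{j-1}$ if $m_{j-1}\ge m/t^2$, and $\eta_j=\infty$ otherwise. When a degree falls from $d$ to $d'$, its term in $\Psi$ falls by at least $(d-d')/(d+D)$. Hence $\Psi_{j-1}-\Psi_j\ge Z_j$. If $m_t\ge m/t^2$, then (3.8)–(3.10) give
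$$\sum_{j=1}^t\eta_j\le O(\ln t)\sum_{j=1}^t\frac{\Psi_{j-1}-\Psi_j}{\Psi_{j-1}}\le O(\ln t)\,\ln\frac{\Psi_0}{\Psi_t}\le A,$$
where $A\ge1$ is a suitable constant times $\ln^2t$.

By (3.9), Lemma 3.2 applies to every $\eta\ge1/t$. So, conditioned on the earlier rounds, $\Pr[\eta_j\le y]\le2^{14}(y^2+t^{-2})$ for all $y\ge0$. With $s=t/A\le t$, this gives the conditional bound
$$\mathbf E\,e^{-s\eta_j}=\int_0^\infty se^{-sy}\Pr[\eta_j\le y]\,dy\le\frac{3\cdot2^{14}}{s^2}.$$
Therefore
$$\Pr\Big[\sum_{j\le t}\eta_j\le A\Big]\le e^{sA}\Big(\frac{3\cdot2^{14}}{s^2}\Big)^t=\Big(\frac{3e\cdot2^{14}A^2}{t^2}\Big)^t.\qquad∎$$

### 3.4 The lower bound and the overall work bound

Let $t,s,b$ be positive integers, and let $\kappa\ge1$ be one less than a power of two. We build a graph $H(t,s,b,\kappa)$ on $n=\kappa b+2ts$ vertices.

Its *core* is a complete binary tree on $\kappa$ nodes, with each node replaced by a clique of size $b$ and each tree edge by a complete bipartite graph. Add disjoint cliques $S_1,\dots,S_t$ and $Q_1,\dots,Q_t$, each of size $s$. Join $S_j$ completely to the root clique, to every other $S_i$, and to $Q_j,\dots,Q_t$. Theorem 3.1 needs only $\kappa=1$. Larger $\kappa$ is used in Section 3.5.

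**Lemma 3.4.** *The entire core survives $t$ rounds with probability at least $\big(s/(2^{\kappa+1}n)\big)^{2t}$.*

*Proof.* Suppose that the first $j-1$ rounds removed exactly the sets $S_i$ and $Q_i$ with $i<j$. Consider the following events in round $j$.

1. The first vertex lies in $Q_j$, and the second lies in $S_j$.
2. The earliest vertex of each non-root clique of the core comes after the earliest vertex of its parent clique.

Suppose both occur. The second vertex is adjacent to the first, and to every other remaining vertex outside the non-root cliques. Each vertex of a non-root clique has an earlier neighbor in its parent clique. So only the first vertex joins the independent set, and exactly $S_j\cup Q_j$ is removed.

The first event has probability at least $(s/n)^2$. Conditioned on it, the earliest vertices of the $\kappa$ cliques appear in uniformly random order. The second event asks that each node come first in its subtree, which has probability equal to the product of the reciprocals of the subtree sizes. There are $(\kappa+1)/2^i$ subtrees of size $2^i-1$, and $\sum_{i\ge1}i/2^i=2$. So this product is at least $4^{-(\kappa+1)}$. Multiplying over the $t$ rounds proves the lemma. ∎

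*Proof of Theorem 3.1.*

*Upper bound.* Let $t=\lfloor T\rfloor-1$. The first $t$ rounds contribute at most $(T-1)m$ to $W$. If $m_t<m/t^2$, apply Corollary 3.1 to the remaining graph. It shows that the later rounds contribute $m$ or more with probability at most $(e/(t^2-1))^{t^2-1}$. Adding the bound of Lemma 3.3 gives
$$p_n(T)\le\exp\big(-2T\ln T+4T\ln\ln T+O(T)\big).$$

*Lower bound.* Given $n\ge T^2$, take
$$\kappa=1,\qquad t=\Big\lceil T\Big(1+\frac{10}{\ln T}\Big)\Big\rceil,\qquad s=\Big\lfloor\frac n{t\ln T}\Big\rfloor,\qquad b=n-2ts .$$
For large $T$ we have $s/n\ge1/(2t\ln T)$ and $\binom b2\ge(1-5/\ln T)\binom n2$. If the core survives $t$ rounds, then $W\ge t\binom b2\ge Tm$. By Lemma 3.4,
$$p_n(T)\ge(8t\ln T)^{-2t}=\exp\big(-2T\ln T-2T\ln\ln T-O(T)\big).$$

Finally, for fixed $\alpha>0$ and $T=\alpha\ln n/\ln\ln n$, the two bounds give $p_n(T)=n^{-2\alpha+o(1)}$. The last assertion of the theorem follows. ∎

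### 3.5 Application: the degree threshold for linear work

**Theorem 3.3.** *For every graph and every $T\ge16$, Luby's algorithm satisfies*
$$\Pr[W\ge Tm]\le\exp\big(-\Omega(T(\ln T+m/\Delta^2))\big).$$
*Conversely, for all $T\ge16$ and $\kappa\ge1$ there are arbitrarily large graphs with $m/\Delta^2=\Theta(\kappa)$ on which this probability is at least $\exp(-O(T(\ln T+\kappa)))$. All implied constants are absolute.*

*Proof.* Consider the exposure of one round. In each state, put
$$\alpha(w)=\sum_{v\in N(w)\cap U}d_U(v),\qquad\beta(w)=\mathbf 1[w\in U]\sum_{v\in N(w)\cap U}d(v).$$
Both are at most $\Delta^2$, and both sum over $w$ to $\sum_{v\in U}d(v)d_U(v)$. Drawing $w$ lowers $e(U)$ by at most $\alpha(w)$. Let $Y$ be the sum of $\beta$ over the draws so far. It adds up the degrees of distinct dead vertices, so at the end $Y\le2(m-m_1)$.

With $\lambda=1/\Delta^2$ we have
$$e^{\lambda\alpha/4-\lambda\beta}\le(1+\lambda\alpha/2)(1-\lambda\beta/2)\le1+\lambda(\alpha-\beta)/2 .$$
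Hence $\exp(-\lambda(Y+e(U)/4))$ is a supermartingale, and $\mathbf E\,e^{-2\lambda(m-m_1)}\le e^{-\lambda m/4}$. The same argument applies in every round. Lemma 2.1 with $\theta=2/\Delta^2$ and $\gamma=1/8$ gives $\Pr[W\ge Tm]\le\exp(-Tm/(8\Delta^2))$ for $T\ge16$. Together with Corollary 3.1, this proves the upper bound.

For the converse, round $\kappa$ up to one less than a power of two. Take $H(t,s,b,\kappa)$ with $t=\lceil5T\rceil$, any $s\ge1$, and $b=2ts$. Then $n=(\kappa+1)b$, $\Delta=\Theta(b)$ and $m=\Theta(\kappa b^2)$. At most $\binom{2b}2-\binom b2\le4\binom b2$ edges lie outside the core, so the core has at least $m/5$ edges. If it survives $t$ rounds, then $W\ge Tm$. Now apply Lemma 3.4 with $s/n=1/(2t(\kappa+1))$. ∎

Thus $W=O(m)$ whp whenever $\Delta=O(\sqrt{m/\log n})$. This condition cannot be relaxed by an unbounded factor. Indeed, fix any $T\ge16$ and $\varepsilon\in(0,1)$, let $\kappa$ grow, and choose $s$ so that $\ln n$ is a sufficiently large constant times $T\kappa/\varepsilon$. The resulting graphs have $\Delta=O_{T,\varepsilon}(\sqrt{m/\log n})$, and $W\ge Tm$ with probability at least $n^{-\varepsilon}$.

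## 4 Palette Sampling

Two well-placed vertices can stall a round of Luby's algorithm on a dense graph. Palette sampling behaves differently. After averaging over its neighbors' choices, the color picked by one vertex affects our measure of progress by only $O(\sqrt m)$.

**Theorem 4.1.** *For palette sampling with colors $[\Delta+1]$, every graph and every $T\ge512$ satisfy*
$$\Pr[W\ge Tm]\le\exp\big(-\Omega(T\sqrt m)\big).$$
*On a complete graph of even order, $\Pr[W\ge Tm]\ge\exp(-2T\sqrt m)$.*

Taking $T=512(m+n)/m$ shows that $W=O(m+n)$ with probability $1-\exp(-\Omega(\sqrt{m+n}))$.

### 4.1 Progress in one round

**Lemma 4.1.** *Let $\theta=1/(300\sqrt m)$, where $m$ is the original number of edges. Conditioned on any outcome of the first $t$ rounds,*
$$\mathbf E\,e^{-\theta(m_t-m_{t+1})}\le e^{-\theta m_t/256}.$$

*Proof.* Let $H$ be the graph on the uncolored vertices, with degrees $d_H$, and let $d$ denote degrees in $G$. Then
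$$|P_v|\ge\Delta+1-d(v)+d_H(v)\ge d_H(v)+1.$$
Fix a degree orientation of $G$, and let $y(v)\le\sqrt{2m}$ be the out-degree of $v$ within $H$.

Following Lovász [13], partition $V(H)$ into 16 classes so as to minimize the number of edges inside classes. Each $v$ then has at most $d_H(v)/16$ neighbors in its own class, since otherwise it could be moved. Choose a class $A$ with $y_A:=\sum_{v\in A}y(v)\ge m_t/16$, and order it arbitrarily. This partition is used only in the analysis.

Define $Y_0$, $Y_1$ and $Y_2$ as the sums of $y(v)$ over the vertices $v\in A$ that, respectively,

- conflict with no neighbor outside $A$;
- conflict with an earlier neighbor in $A$;
- conflict with a later neighbor in $A$.

Coloring $v$ removes its $y(v)$ outgoing edges, so $m_t-m_{t+1}\ge Y_0-Y_1-Y_2$.

Put $B=5\sqrt m$ and $\lambda=3\theta=1/(20B)$. For an indicator $J$ and $0\le y\le B$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
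$$\mathbf E\,e^{\pm\lambda yJ}\le\exp\big((\pm\lambda+\lambda^2B)\,y\,\mathbf EJ\big).\tag{4.1}$$

*Conflicts inside $A$.* Reveal the colors in $A$ in order. Each vertex conflicts with an earlier neighbor with conditional probability at most $1/16$. Revealing them in reverse order treats $Y_2$ in the same way. By (4.1),
$$\mathbf E\,e^{\lambda Y_i}\le\exp\big((\lambda+\lambda^2B)\,y_A/16\big)\qquad(i=1,2).\tag{4.2}$$

*Conflicts outside $A$.* Reveal the colors outside $A$. For $v\in A$, let $\phi_v$ be the fraction of $P_v$ picked by no neighbor outside $A$, and put $\phi=\sum_{v\in A}y(v)\phi_v$. The terms of $Y_0$ are now independent. So (4.1) bounds the conditional expectation of $e^{-\lambda Y_0}$ by $\exp(-\lambda\phi+\lambda^2By_A)$.

A neighbor $u$ of $v$ in $H$ has $|P_u|\ge2$, so it picks each color $c$ with some probability $\pi_u(c)\le1/2$. By the inequality $1-x\ge4^{-x}$ on $[0,1/2]$ and by convexity,
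$$\mathbf E\phi_v\ge\frac1{|P_v|}\sum_{c\in P_v}4^{-\sum_{u\in N_H(v)}\pi_u(c)}\ge4^{-d_H(v)/|P_v|}\ge\frac14 .$$

Changing the color of $u\notin A$ changes $\phi$ by at most
$$c_u:=\sum_{v\in N_H(u)\cap A}\frac{y(v)}{|P_v|}.$$
Since $d_H(v)\le|P_v|$, we have $\sum_uc_u\le y_A$. We also claim that $c_u\le B$. At most $\min\{\Delta,4m/\Delta\}\le2\sqrt m$ neighbors $v$ of $u$ have $d(v)>\Delta/2$, and each contributes at most 1. There are at most $\Delta$ other neighbors, and each has $|P_v|\ge\Delta/2$. Together they contribute at most $2\sqrt{2m}$, which proves the claim.

Hence $\sum_uc_u^2\le By_A$, and Theorem 2.1 gives
$$\mathbf E\,e^{-\lambda Y_0}\le\exp\big((-\lambda/4+9\lambda^2B/8)\,y_A\big).\tag{4.3}$$

*Combining the bounds.* By Hölder's inequality, (4.2) and (4.3),
$$\mathbf E\,e^{-\theta(Y_0-Y_1-Y_2)}\le\exp\Big(\theta y_A\Big(-\frac18+\frac{5\lambda B}4\Big)\Big)=e^{-\theta y_A/16}\le e^{-\theta m_t/256}.\qquad∎$$

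### 4.2 The overall work bound

*Proof of Theorem 4.1.* Lemmas 2.1 and 4.1 give
$$\Pr[W\ge Tm]\le\exp\Big(-\Big(\frac T{256}-1\Big)\frac{\sqrt m}{300}\Big),$$
which is the upper bound.

Now let $G$ be a complete graph of even order $n$. If $n/2$ colors are each picked exactly twice, then no vertex is colored. This has probability
$$\binom n{n/2}\,\frac{n!}{2^{n/2}\,n^n}\ge e^{-n}\ge e^{-2\sqrt m}.$$
If it happens in each of the first $\lceil T\rceil-1$ rounds, then $W\ge Tm$. ∎
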